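\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Gset}{\mathscr{G}}
\newcommand{\BW}{\mathrm{BW}}
\newcommand{\WCDFP}{\mathrm{WCDFP}}
\newcommand{\RDFP}{\mathrm{RDFP}}
\newcommand{\MFP}{\mathrm{MFP}}
\allowdisplaybreaks

\begin{document}

\title{Retrying the Busy Period: Deadline Failure Probability under Reactive Releases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Worst-Case Deadline Failure Probability (WCDFP) is a maximum over release patterns that are fixed before any execution time is drawn. We ask what happens when releases may react to the execution so far, so that each possible starting point of a busy period becomes a new attempt to cause a miss. The setting is uniprocessor fixed-priority preemptive scheduling of constrained-deadline sporadic tasks, with independent execution times and abortion of late jobs. Already with three tasks, reactive releases can make a job miss with a probability that exceeds the WCDFP by an unbounded factor. We prove that, if the analyzed task itself keeps a fixed pattern, this probability is at most $\gamma(4+6\ln(1/\gamma))$ for any number of tasks and any periods, where $\gamma$ is the Chernoff bound at the critical instant. With many tasks it can come arbitrarily close to $\gamma(1+\ln(1/\gamma))$. We also give bounds in terms of exact tail probabilities, and for missions in which every task reacts. For fixed patterns we obtain a new WCDFP bound, which stays small on a family of task sets where the carry-in, inflation and busy-period bounds all tend to one.
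\end{abstract}

\section{Introduction}

Probabilistic real-time analysis describes execution times by distributions and asks how likely a job is to miss its deadline. For sporadic tasks, the usual measure is the Worst-Case Deadline Failure Probability (WCDFP). An adversary first chooses the release times, and the execution times are drawn afterwards. In many systems, however, the execution itself causes releases. A watchdog fires when a job overruns, or a completion activates the next stage of a pipeline. Such releases can respect every minimum inter-arrival time without being fixed in advance.

Busy periods show why the difference matters. Chen et al.~\cite{CJJ} found that the critical instant~\cite{LL} is not the worst case in the probabilistic setting. Liu et al.~\cite{Liu} traced this to the fact that the busy period leading to a miss has several possible starting points, and bounded the WCDFP with one term for each of them. Their number of terms grows with the number of tasks and with the ratios between periods. A fixed pattern has to serve all starting points at once. A reactive environment can treat them as successive attempts: it gives up on a busy period whose first jobs are short, and saves its large jobs for a better one. \emph{How much can be gained by retrying the busy period?} To our knowledge, this question has not been studied.

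In the task model of~\cite{CJJ,Liu}, we show that the largest gain is logarithmic in the failure probability. Let $\gamma$ be the Chernoff bound at the critical instant, and suppose first that only the analyzed task must keep a fixed pattern.
\begin{itemize}
\item The WCDFP is no longer an upper bound, even up to a constant factor and with three tasks (Theorem~\ref{t:three}).
\item The failure probability is at most $\gamma(4+6\ln(1/\gamma))$ (Theorem~\ref{t:chernoff}). Over all task sets with a given $\gamma$, its supremum is at least $\gamma(1+\ln(1/\gamma))$ (Corollary~\ref{c:tight}).
\item Exact tail probabilities can replace the Chernoff bound, with one term per time window rather than one per starting point (Theorem~\ref{t:exact}). This also gives a new bound on the ordinary WCDFP. On some task sets it improves on~\cite{CJJ,Liu} by an arbitrarily large factor.
\end{itemize}
When all tasks may react, we bound the probability of any miss of the analyzed task during a mission. This bound is tight in the worst case, up to an absolute constant (Theorem~\ref{t:mission} and Corollary~\ref{c:tight}).

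\section{System model and definitions}

Time is discrete, and nothing is released before time $0$. Sporadic tasks $\tau_1,\tau_2,\ldots$, indexed by decreasing priority, share one processor under fixed-priority preemptive scheduling. Task $\tau_i=(\C_i,D_i,T_i)$ has relative deadline $D_i$ and minimum inter-arrival time $T_i\ge D_i$. The random variable $\C_i$ takes finitely many positive integer values. The execution time $\C_{i,x}$ of the $x$th job $\tau_{i,x}$ is distributed as $\C_i$, and all these variables are independent. A job that is unfinished at its deadline is aborted. We analyze a task $\tau_k$ with $k\ge2$, and call the jobs of $\tau_1,\ldots,\tau_{k-1}$ \emph{interfering jobs}.

\begin{definition}
A \emph{release strategy} decides at each instant $v$ which tasks release a job at $v$. The decision respects the minimum inter-arrival times, and depends only on $v$ and on the execution times of the jobs released before $v$. A task follows a \emph{fixed pattern} if its release times are constants. A strategy is \emph{weakly reactive} if every $\tau_i$ with $i<k$ and non-constant $\C_i$ follows a fixed pattern.
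\end{definition}

A strategy can therefore react to anything that has happened in the schedule. Randomized strategies are mixtures of these and need no separate treatment.

\begin{definition}
$\WCDFP_k$ is the supremum of the probability that $\tau_{k,x}$ misses its deadline, over all $x$ and all strategies in which every task follows a fixed pattern. The \emph{Reactive Deadline Failure Probability} $\RDFP_k$ is the same supremum when only $\tau_k$ must follow a fixed pattern. The \emph{Mission Failure Probability} $\MFP_k(H)$ is the supremum, over all strategies, of the probability that some job of $\tau_k$ released in $[0,H)$ misses its deadline.
\end{definition}

Clearly $\WCDFP_k\le\RDFP_k$. Every run of a strategy has some release pattern, but this does not give the converse, because conditioning on that pattern changes the distribution of the execution times. If $\tau_k$ also reacts, it can wait for a rare overload before each release. The probability for a single job then says little, which is why we use $\MFP_k$ in that case.

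Throughout, we write
\[
\psi(q)=q\,(1+\ln(1/q)),\qquad \psi(0)=0 .
\]
This function is increasing and concave on $[0,1]$.

\section{Review of Existing Results}\label{s:review}

The demand at the critical instant is
\[
\W(t)=\C_{k,1}+\sum_{i<k}\sum_{x=1}^{\lceil t/T_i\rceil}\C_{i,x}.
\]
The length $\BW$ of the synchronous busy period is the least $t\ge1$ with $\W(t)\le t$, or $\infty$ if there is none. Define
\begin{align*}
\pi(w,\ell)&=\prob(\W(t)>t\text{ for all }w\le t\le\ell),\\
\gamma(t)&=\inf_{\lambda\ge0}\E\,e^{\lambda(\W(t)-t-1)},
\end{align*}
and let
\[
p=\pi(1,D_k),\quad \rho=\min_{1\le t\le D_k}\pi(t,t),\quad \gamma=\min_{1\le t\le D_k}\gamma(t).
\]
Then $p=\prob(\BW>D_k)$ and $p\le\rho\le\gamma$. The term $-1$ in $\gamma(t)$ uses integrality and only lowers the customary Chernoff bound.

Early analyses relied on the critical instant~\cite{Maxim,CB}. Chen et al.~\cite{CJJ} showed that $\WCDFP_k$ can exceed $\rho$, and gave two safe modifications of $\rho$. The \emph{carry-in} bound counts $\lceil(t+D_i)/T_i\rceil$ jobs of $\tau_i$. The \emph{inflation} bound counts the $\lceil t/T_i\rceil$ largest among $\lceil(t+\sum_{j=i}^{k-1}D_j)/T_i\rceil$ jobs.

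Liu et al.~\cite{Liu} allow $n_i=\lceil\sum_{j=i}^{k-1}D_j/T_i\rceil$ starting points for each $i<k$ and $n_k=1$, so $N=\sum_{i\le k}n_i$ in total. For $1\le j\le n_i$, put $\beta_{i,j}=\prob(\BW\ge(j-1)T_i+D_k)$, and let $m$ be the number of pairs with $\beta_{i,j}\ge\rho$. Their Theorem~5 states
\begin{equation}\label{e:liu}
\WCDFP_k\le 1-(1-\rho)^m+\sum_{\beta_{i,j}<\rho}\beta_{i,j}.
\end{equation}

These results are stated for fixed patterns. To see the effect of this restriction, consider three tasks with $D_i=T_i$:
\begin{itemize}
\item $\tau_1$: $T_1=6$, $\prob(\C_1=1)=0.99$, $\prob(\C_1=2)=0.01$;
\item $\tau_2$: $T_2=30$, $\C_2=20$;
\item $\tau_3$: $T_3=30$, $\C_3=1$.
\end{itemize}
Here $p=10^{-10}$, and no fixed pattern gives a failure probability above $4p$. Now let $\tau_1$ be periodic, and let $\tau_2$ be a handler that starts running periodically when $\tau_1$ first overruns one time unit. A job of $\tau_3$ released at time $24$ then misses with probability above $4.9p$. Both claims follow from the proof of Theorem~\ref{t:three}.

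\section{New Analysis}

We cut time into windows and bound all starting points in a window together. Within a window, the busy periods form a sequence of attempts, and only the last attempt matters. We give three bounds on the probability that it leads to a miss.

\subsection{Preparation}

Let $r$ and $\C$ be the release time and the execution time of the analyzed job. Let $A[u,v)$ be the total execution time of the interfering jobs released in $[u,v)$. Let $u_i(v)$ be the number of jobs of $\tau_i$ released before $v$, and put
\[
\W_v(t)=\C+\sum_{i<k}\sum_{x=1}^{\lceil t/T_i\rceil}\C_{i,u_i(v)+x}.
\]
Under any strategy, $\C+A[v,v+t)\le\W_v(t)$. We write $\Gset_v(w,\ell)$ for the event that $\W_v(t)>t$ for all $w\le t\le\ell$.

The \emph{history} $\Hist_v$ consists of the execution times of the interfering jobs released before $v$, together with all $\C_{i,x}$ for $i\ge k$. It determines all releases up to and including time $v$.

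\begin{lemma}\label{l:fresh}
Given $\Hist_v$, the variables $\C_{i,u_i(v)+x}$ with $i<k$ and $x\ge1$ are independent, and each is distributed as its $\C_i$. Moreover, for each $x\ge1$, the unconditional distribution of $\C_{k,u_k(v)+x}$ is that of $\C_k$.
\end{lemma}
\begin{proof}
Fix a possible run up to time $v$. The strategy consults only released jobs. So this run occurs exactly when the jobs released in it have the prescribed execution times, and this event is independent of all other execution times.
\end{proof}

\begin{definition}
An instant $s\le r$ is a \emph{starting point} if the processor runs interfering jobs throughout $[s,r)$, and no interfering job released before $s$ runs at or after $s$.
\end{definition}

Part (i) of the next lemma is the construction of~\cite{CJJ} used in~\cite{Liu}, and part (ii) is classical. Both concern a single run, so they hold under any strategy.

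\begin{lemma}\label{l:start}
There is a starting point in $(r-\Lambda,r]$, where $\Lambda$ may be taken as (i) $\sum_{i<k}D_i$, or (ii) any $t\ge1$ with $\sum_{i<k}\lceil t/T_i\rceil\max\C_i\le t$. If the job misses its deadline, every starting point $s$ satisfies
\begin{equation}\label{e:busy}
\C+A[s,v)>v-s\qquad(s\le v\le r+D_k).
\end{equation}
\end{lemma}
\begin{proof}
(i) Let $t_k=r$ and define $t_{k-1},\ldots,t_1$ in turn. If a job of $\tau_i$ released before $t_{i+1}$ is pending at $t_{i+1}$, let $t_i$ be its release time. Otherwise let $t_i=t_{i+1}$. Then $t_i>t_{i+1}-D_i$, and $[t_i,t_{i+1})$ is occupied by tasks of index at most $i$. No job of $\tau_i$ released before $t_i$ is pending at $t_i$, either by definition or because $D_i\le T_i$. Such a job cannot run in $[t_1,t_i)$ either, since higher priorities occupy that interval. So $t_1$ is a starting point.

(ii) Let $s\le r$ be the last instant at which no earlier interfering job is pending. It is a starting point. If $s+t\le r$, the at most $t$ units released in $[s,s+t)$ are done by $s+t$, contradicting the choice of $s$.

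Finally, suppose that the job misses. Then it receives at most $\C-1$ units, and the rest of $[s,v)$ is filled by interfering jobs released in $[s,v)$. This gives (\ref{e:busy}).
\end{proof}

From now on $\Lambda$ is any value allowed by Lemma~\ref{l:start}. Counting starting points one by one gives different results in the two models.

\begin{lemma}\label{l:count}
$\WCDFP_k\le2^{k-1}p$ and $\RDFP_k\le Np$.
\end{lemma}
\begin{proof}
By (\ref{e:busy}), a miss implies $\Gset_{t_1}(1,D_k)$. By Lemma~\ref{l:fresh}, $\prob(\Gset_v(1,D_k)\mid\Hist_v)$ is a function of $\C$ that has mean $p$ and does not depend on $v$. So a candidate for $t_1$ contributes at most $p$, provided that $\Hist_v$ determines whether it equals $v$.

Each $t_i$ is either $t_{i+1}$ or the last release of $\tau_i$ before $t_{i+1}$. For fixed patterns this leaves at most $2^{k-1}$ constant candidates. In general, $t_1$ is $r$ or, for some $i<k$ and $j\le n_i$, the $j$th release of $\tau_i$ after time $r-\sum_{l=i}^{k-1}D_l$. These are $N$ candidates of the required kind.
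\end{proof}

\subsection{Grouping the Starting Points into Windows}

Fix a window $[a,a+w)$ and an integer $\ell\ge w$. For the rest of this section we assume:
\begin{itemize}
\item[(A)] $\C$ is distributed as $\C_k$ and is determined by $\Hist_a$. For each $v\ge a$, the event $r\ge v$ is determined by $\Hist_v$.
\end{itemize}
This holds when the analyzed job is $\tau_{k,x}$ for a fixed $x$.

Let $Y(v)=A[a,v)-(v-a)$. Call an instant $v$ of the window a \emph{restart} if $v=a$, or if $v\le r$ and $Y(v)\le Y(u)$ for all $a\le u\le v$. Whether $v$ is a restart is determined by $\Hist_v$. Let $\sigma$ be the last restart.

\begin{lemma}\label{l:last}
If the job misses its deadline and has a starting point in the window, then $\sigma\le r$ and $\Gset_\sigma(w,r+D_k-\sigma)$ occurs.
\end{lemma}
\begin{proof}
Let $s$ be that starting point. Among the instants of the window that are at most $r$, the instant $\sigma$ minimizes $Y$. So $Y(\sigma)\le Y(s)$. For $w\le t\le r+D_k-\sigma$, the instant $v=\sigma+t$ lies in $(s,r+D_k]$. By (\ref{e:busy}),
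\[
\W_\sigma(t)-t\ge\C+Y(v)-Y(\sigma)\ge\C+Y(v)-Y(s)>0.\qedhere
\]
\end{proof}

For a constant $v\ge a$, the event $\Gset_v(w,\ell)$ has probability $\pi(w,\ell)$. The instant $\sigma$, however, is known only at the end of the window, and its choice favors long jobs. We now isolate this selection effect.

Let $\J$ be the set of pairs $j=(i,x)$ with $i<k$ and $1\le x\le\lceil w/T_i\rceil$, and let $X_j=\C_{i,u_i(a)+x}$. Every interfering job released in the window corresponds to an element of $\J$. Let $X'$ be a copy of $X$, independent of everything else. Write $X(I)=\sum_{j\in I}X_j$. Let $I_v\subseteq\J$ be the set of jobs released in $[v,a+w)$, and put
\[
Z=X(\J),\qquad Z_\sigma=X(I_\sigma)+X'(\J\setminus I_\sigma).
\]

\begin{lemma}\label{l:reduce}
(i) $\prob(\Gset_\sigma(w,\ell))\le\prob(\C+Z_\sigma\ge w+1)$.

(ii) If $\prob(Z_\sigma\ge\theta\mid\Hist_a)\le K\psi(\prob(Z\ge\theta))$ for every $\theta$, then $\prob(\Gset_\sigma(w,\ell))\le K\psi(\pi(w,\ell))$.
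\end{lemma}
\begin{proof}
Let $(B(t))_{t\ge w}$ be an independent copy of $(\W(t)-\W(w))_{t\ge w}$, and let
\[
\Theta=\max_{w\le t\le\ell}\,(t+1-\C-B(t)).
\]
Then $\prob(Z\ge\Theta)=\pi(w,\ell)$.

Condition on $\Hist_{a+w}$, which determines $\sigma$ and $I_\sigma$. The interfering jobs counted in $\W_\sigma(w)$ are those of $I_\sigma$ and, for each task, as many unreleased jobs as that task has in $\J\setminus I_\sigma$. The further jobs counted in $\W_\sigma(t)$ for $t>w$ are also unreleased. Lemma~\ref{l:fresh} therefore gives
\[
\prob(\Gset_\sigma(w,\ell))=\prob(Z_\sigma\ge\Theta).
\]
Part (i) follows from $\Theta\ge w+1-\C$. Given $\Hist_a$, the variable $\Theta$ is independent of $(X,X')$, and $I_\sigma$ is a function of $X$. Part (ii) follows by conditioning on $\Hist_a$ and $\Theta$ and using the concavity of $\psi$.
\end{proof}

\subsection{Bounding a Window Based on a Reversed Martingale}

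If the jobs with random execution times arrive at fixed instants, we can read the window backwards.

\begin{theorem}\label{t:weak}
Under a weakly reactive strategy,
\[
\prob(\Gset_\sigma(w,\ell))\le\psi(\pi(w,\ell)).
\]
\end{theorem}
\begin{proof}
Condition on $\Hist_a$, fix $\theta$, and let $q=\prob(Z\ge\theta)$. Let $\tilde I_v$ consist of the $j\in I_v$ with non-constant $X_j$. These sets are not random, and they grow as $v$ decreases. Hence
\[
M_v=\prob(Z\ge\theta\mid X_j,\ j\in\tilde I_v)
\]
is a martingale in decreasing $v$, with values in $[0,1]$ and mean $q$. Constant variables have $X_j=X'_j$, so $\prob(Z_\sigma\ge\theta\mid X)=M_\sigma$. Doob's inequality~\cite{Doob} gives $\prob(\max_vM_v\ge y)\le q/y$. Thus
\[
\E M_\sigma\le\int_0^1\min(1,q/y)\,dy=\psi(q),
\]
and Lemma~\ref{l:reduce}(ii) applies.
\end{proof}

\subsection{Bounding a Window Based on the Chernoff Bound}

Under a general strategy, the order of the random jobs depends on earlier execution times, and the reversed martingale is lost. We instead go forward in time, with a potential that a restart cannot increase.

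\begin{lemma}\label{l:potential}
Let $f(z)=z+4/(1+z)$ for $z\ge0$. Then $f(z)\ge f(1)=3$. For every random variable $L>0$ with $\E L=1$,
\[
\E f(zL)\le f(z)+\tfrac{16}{3}\,\E[L\ln L].
\]
\end{lemma}
\begin{proof}
We have $f(z)-3=(z-1)^2/(1+z)$. Also
\begin{align*}
f(zy)&-f(z)-zf'(z)(y-1)\\
&=\frac{4z^2(y-1)^2}{(1+z)^2(1+zy)}\le\frac{8(y-1)^2}{y+2},
\end{align*}
because $z^2(y+2)\le2(1+z)^2(1+zy)$. Let $g(y)=y\ln y-y+1\ge0$. The function $(2y+4)g(y)-3(y-1)^2$ and its derivative vanish at $1$, and its second derivative is $4g(y)/y\ge0$. So it is nonnegative, and the bound above is at most $\frac{16}{3}g(y)$. Set $y=L$ and take expectations.
\end{proof}

\begin{theorem}\label{t:window-chernoff}
Under any strategy,
\[
\prob(\Gset_\sigma(w,\ell))\le\gamma(w)\Bigl(3+\tfrac{16}{3}\ln\frac1{\gamma(w)}\Bigr),
\]
where the right side is $0$ if $\gamma(w)=0$.
\end{theorem}
\begin{proof}
For $\lambda\ge0$ let $\Phi(\lambda)=\ln\E e^{\lambda(\W(w)-w-1)}$. Put $L_j=e^{\lambda X_j}/\E e^{\lambda X_j}$, $\kappa_j=\E[L_j\ln L_j]\ge0$ and $\kappa=\sum_j\kappa_j$.

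Condition on $\Hist_a$ and pass through the window while maintaining a number $z$. At each restart, set $z=1$. Then, at every instant, multiply $z$ by $L_j$ for each job $j$ released at that instant, in priority order. The final value is $L=\prod_{j\in I_\sigma}L_j$.

Each factor is independent of the past and has mean $1$, and each $j$ is used at most once. By Lemma~\ref{l:potential}, restarts do not increase $f(z)$, and
\[
\E[L\mid\Hist_a]\le\E[f(L)\mid\Hist_a]\le3+\tfrac{16}{3}\kappa .
\]
Averaging over $X'$ turns $e^{\lambda Z_\sigma}$ into $L\,\E e^{\lambda Z}$. So Lemma~\ref{l:reduce}(i) and Markov's inequality give
\[
\prob(\Gset_\sigma(w,\ell))\le e^{\Phi(\lambda)}\bigl(3+\tfrac{16}{3}\kappa\bigr).
\]

The quantity $\lambda\Phi'(\lambda)-\Phi(\lambda)$ is additive over independent summands. It equals $\kappa$ plus the corresponding nonnegative term for $\C_k$. Hence $\kappa\le-\Phi(\lambda)$ whenever $\Phi'(\lambda)\le0$. If $\gamma(w)<1$, the convex function $\Phi$ approaches its infimum along such $\lambda$, which proves the claim. If $\gamma(w)=1$, the claim is trivial.
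\end{proof}

\subsection{Bounding a Window Based on the Cost of Attempts}

We now prove Theorem~\ref{t:weak} for all strategies, up to a constant. We assign a price to every job, and show that an attempt must pay for its chance of overload with the jobs it uses.

Fix $\theta$, and let $q=\prob(Z\ge\theta)$ and $G(y)=\prob(Z\ge\theta-y)$. A \emph{decision tree} reads distinct variables $X_j$ one at a time, chooses each index from the values read so far, and finally accepts or rejects. Let $\mathrm{acc}$ be the event that it accepts, and $\delta_j$ the probability that it reads $X_j$. Fix a median $\mu(I)$ of each sum $X(I)$, and write $\mu_j=\mu(\{j\})$. For a scale $\eta>0$, define
\begin{align*}
\nu_j&=\E\min\{1,(X_j-X'_j)^2/\eta^2\},\\
b_j&=\prob(Z\ge\theta-\eta,\ X_j>\mu_j+\eta).
\end{align*}

\begin{lemma}\label{l:tree}
For every $\eta>0$, every decision tree satisfies
\begin{align*}
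\prob(Z\ge\theta,\ \mathrm{acc})\le{}&2G(\eta)\,\prob(\mathrm{acc})\\
&+\sum_j\delta_j\bigl(8G(2\eta)\nu_j+2b_j\bigr).
\end{align*}
\end{lemma}
\begin{proof}
A node of the tree consists of the set $I$ read so far and the values $(x_j)_{j\in I}$. Given that a node is reached, the unread variables keep their joint distribution. Call a node \emph{high} if $x(I)>\mu(I)+\eta$. The root is not high. We split the event on the left into three cases.

\emph{Case 1: the tree accepts without reaching a high node.} Consider its last node $(I,x)$. Unconditionally, $X(I)\ge\mu(I)\ge x(I)-\eta$ has probability at least $1/2$, independently of the other variables. Therefore
\[
\prob(x(I)+X(\J\setminus I)\ge\theta)\le2G(\eta).
\]
This case contributes at most $2G(\eta)\prob(\mathrm{acc})$.

\emph{Case 2: the first high node is entered by reading some $X_j>\mu_j+\eta$.} The preceding node is not high. By the same argument, given that node, the probability that $X_j>\mu_j+\eta$ and $Z\ge\theta$ is at most $2b_j$. The nodes that read $X_j$ have total probability $\delta_j$. This case contributes at most $2\sum_j\delta_jb_j$.

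\emph{Case 3: the first high node is entered by reading a value $x_j\le\mu_j+\eta$.} Let $(I,x)$ be the preceding node. Unconditionally, $X(I)+X_j\ge x(I)+x_j-2\eta$ has probability at least $1/4$. So, given the high node, $Z\ge\theta$ has probability at most $4G(2\eta)$.

It remains to show that a high node is reached with probability at most $2\sum_j\delta_j\nu_j$. Stop the tree at its first high node. Let $d_j=X_j-X'_j$, and let $S$ be the sum of the $d_j$ over the indices read. At a high node, $X'(I)\le\mu(I)$ has probability at least $1/2$ and implies $S>\eta$. So the probability in question is at most $2\prob(S>\eta)$.

Each $d_j$ is symmetric and independent of the earlier steps. Hence the running sum of the terms $d_j\mathbf 1\{|d_j|\le\eta\}$ is a martingale, with second moment at most $\sum_j\delta_j\E[d_j^2;|d_j|\le\eta]$. A union bound over the omitted terms and Chebyshev's inequality give
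\[
\prob(S>\eta)\le\sum_j\delta_j\Bigl(\prob(|d_j|>\eta)+\frac{\E[d_j^2;|d_j|\le\eta]}{\eta^2}\Bigr).
\]
The right side is $\sum_j\delta_j\nu_j$.
\end{proof}

We choose $\eta$ just below the scale on which $G$ grows by a constant factor, and use two standard facts. First, by Jensen's inequality, any event $F$ of positive probability and any bounded random variable $U$ satisfy
\begin{equation}\label{e:jensen}
\E[U\mid F]\le\ln\E e^U+\ln(1/\prob(F)).
\end{equation}
Second, Esseen's form of the Kolmogorov--Rogozin inequality~\cite{Esseen} gives an absolute constant $c_0$ such that, for all $I$, $y$ and $h>0$,
\begin{multline}\label{e:esseen}
\prob(y\le X(I)\le y+h)\\
\le c_0\Bigl(\sum_{j\in I}\E\min\{1,(X_j-X'_j)^2/h^2\}\Bigr)^{-1/2}.
\end{multline}

\begin{lemma}\label{l:scale}
Let $0<q<1/4$, $h=\min\{y:G(y)\ge4q\}$ and $\eta=h/3$. Then $\sum_j\nu_j\le c_1\ln(1/q)$ for an absolute constant $c_1$.
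\end{lemma}
\begin{proof}
$G$ is a distribution function with $G(0)=q$, so $h$ exists and is positive. Put $c=36c_0^2$. Since $\nu_j\le1$, we can greedily form disjoint blocks $I\subseteq\J$ with $c\le\sum_{j\in I}\nu_j<c+1$, until the remaining sum is below $c$. As $\ln(1/q)>1$, it suffices to show that there are at most $64\ln(1/q)$ blocks.

Take a block $I$. By (\ref{e:esseen}), $X(I)$ lies in any given interval of length $h$ with probability at most $1/2$. Let
\[
G_I(y)=\prob(y+X(\J\setminus I)\ge\theta),
\]
and let $y_0$ be the least $y$ with $G_I(y)\ge2q$. There are two kinds of blocks.
\begin{itemize}
\item The event $E_I=\{X(I)\ge y_0\}$ has probability at least $1/4$. Then
\[
\prob(E_I\mid Z\ge\theta)\ge2\prob(E_I)\ge\prob(E_I)+\tfrac18 .
\]
\item Otherwise $\{X(I)<y_0-h\}$ has probability at least $1/4$. On this event $G_I(X(I)+h)<2q\le G(h)/2$, so conditioning on $Z\ge\theta-h$ at least halves its probability. Its complement $E_I$ satisfies
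\[
\prob(E_I\mid Z\ge\theta-h)\ge\prob(E_I)+\tfrac18 .
\]
\end{itemize}
Suppose that there are $m'$ blocks of one kind. Let $F$ be the conditioning event for that kind, so that $\prob(F)\ge q$. Let $U=\frac12\sum_I(\mathbf 1_{E_I}-\prob(E_I))$, summed over these blocks. Then $\E[U\mid F]\ge m'/16$. The events $E_I$ are independent, so Hoeffding's lemma~\cite{Hoeffding} gives $\ln\E e^U\le m'/32$. By (\ref{e:jensen}), $m'\le32\ln(1/q)$.
\end{proof}

\begin{lemma}\label{l:price}
There is an absolute constant $K$ with the following property. For each $\theta$ there are $\alpha,\omega_j\ge0$ with $\alpha+\sum_j\omega_j\le K\psi(q)$ such that every decision tree satisfies
\[
\prob(Z\ge\theta,\ \mathrm{acc})\le\alpha\,\prob(\mathrm{acc})+\sum_j\omega_j\delta_j .
\]
\end{lemma}
\begin{proof}
The case $q=0$ is trivial. If $q\ge1/4$, take $\alpha=1$ and $\omega_j=0$. Otherwise choose $\eta$ as in Lemma~\ref{l:scale}, so that $q\le G(\eta)\le G(2\eta)<4q$. By Lemma~\ref{l:tree}, we may take $\alpha=8q$ and $\omega_j=32q\nu_j+2b_j$.

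Let $\nu=\sum_j\nu_j$, and let $U$ count the $j$ with $X_j>\mu_j+\eta$. These events are independent, and the $j$th has probability at most $2\prob(X_j-X'_j>\eta)\le2\nu_j$. So $\ln\E e^U\le2(e-1)\nu\le4\nu$. By (\ref{e:jensen}),
\[
\sum_jb_j=G(\eta)\,\E[U\mid Z\ge\theta-\eta]\le4q\,(4\nu+\ln(1/q)).
\]
Thus $\alpha+\sum_j\omega_j\le8\psi(q)+64q\nu\le(8+64c_1)\psi(q)$.
\end{proof}

\begin{theorem}\label{t:window-exact}
Under any strategy, with $K$ as in Lemma~\ref{l:price},
\[
\prob(\Gset_\sigma(w,\ell))\le K\psi(\pi(w,\ell)).
\]
\end{theorem}
\begin{proof}
Fix $\theta$ and an instant $v$ of the window. Condition on a history $\Hist_v$ in which $v$ is a restart. The continuation of the strategy defines a decision tree. It reads the interfering jobs as they are released, rejects at the next restart, and accepts if the window ends first. By Lemma~\ref{l:fresh}, the variables that it can read have their original joint distribution.

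The tree accepts exactly when $\sigma=v$, and it has then read exactly $I_\sigma$. In $Z_\sigma$, all unread variables are replaced by independent copies. So Lemma~\ref{l:price} gives
\begin{multline*}
\prob(\sigma=v,\ Z_\sigma\ge\theta\mid\Hist_v)\le\alpha\,\prob(\sigma=v\mid\Hist_v)\\
+\sum_j\omega_j\,\prob(\text{the tree started at $v$ reads }j\mid\Hist_v).
\end{multline*}
Average over the histories in which $v$ is a restart, and sum over $v$. Exactly one tree accepts, and each job is read by at most one tree. Hence $\prob(Z_\sigma\ge\theta\mid\Hist_a)\le\alpha+\sum_j\omega_j\le K\psi(q)$. Lemma~\ref{l:reduce}(ii) completes the proof.
\end{proof}

This proof gives a large $K$, which we have not optimized. Theorems~\ref{t:weak} and~\ref{t:window-chernoff} are the ones suited to numerical use.

\section{Bounding the Failure Probabilities}

\subsection{Upper Bounds for a Single Job}

\begin{theorem}\label{t:exact}
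Let $0=\Delta_0<\Delta_1<\cdots<\Delta_d$ be integers with $\Delta_d\ge\Lambda$ and $w_j:=\Delta_{j+1}-\Delta_j\le D_k+\Delta_j$ for all $j<d$. Then
\[
\RDFP_k\le K\sum_{j=0}^{d-1}\psi\bigl(\pi(w_j,D_k+\Delta_j)\bigr).
\]
If the strategies are also required to be weakly reactive, the bound holds with $K=1$. In particular, it holds for $\WCDFP_k$ with $K=1$.
\end{theorem}
\begin{proof}
The release time $r$ is a constant and (A) holds. By Lemma~\ref{l:start}, one of the windows $(r-\Delta_{j+1},r-\Delta_j]$ contains a starting point. In that window $\sigma\le r-\Delta_j$. So, by Lemma~\ref{l:last}, a miss implies $\Gset_\sigma(w_j,D_k+\Delta_j)$ there. Apply Theorem~\ref{t:window-exact} or Theorem~\ref{t:weak} to each window and add the results.
\end{proof}

Two choices of windows give convenient WCDFP bounds. Under deadline-monotonic priorities we can take $\Lambda\le(k-1)D_k$. The widths $w_j=2^jD_k$ then give
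\begin{equation}\label{e:dm}
\WCDFP_k\le\sum_{0\le j<\log_2k}\psi\bigl(\prob(\W(2^jD_k)>2^jD_k)\bigr).
\end{equation}
For any priorities, we can instead use a constant width $w\le D_k$ with $\prob(\BW\ge w)\ge1/2$. Increasing events of independent variables are positively correlated~\cite{Harris}, so $\pi(w,\ell)\prob(\BW\ge w)\le\prob(\BW>\ell)$. Since $\psi(q)\le2\psi(q/2)$,
\begin{equation}\label{e:bw}
\WCDFP_k\le2\sum_{0\le j<\Lambda/w}\psi\bigl(\prob(\BW>D_k+jw)\bigr).
\end{equation}
Like (\ref{e:liu}), this uses the distribution of the synchronous busy period, but it has one term per $w$ time units instead of one per release.

With the Chernoff bound, the terms decrease fast enough that the number of windows disappears too.

\begin{theorem}\label{t:chernoff}
For every task set,
\[
\RDFP_k\le\gamma\,\bigl(4+6\ln(1/\gamma)\bigr),
\]
where the right side is $0$ if $\gamma=0$.
\end{theorem}
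\begin{proof}
The right side is concave in $\gamma$ and exceeds $1$ at both $1/20$ and $1$. So we may assume $\gamma<1/20$.

Choose $t\le D_k$ with $\gamma(t)=\gamma$. For an integer $n\ge1$, we have $\lceil nt/T_i\rceil\le n\lceil t/T_i\rceil$ and $\C_k-1\ge0$. So $\W(nt)-nt-1$ is stochastically dominated by a sum of $n$ independent copies of $\W(t)-t-1$. Hence $\gamma(nt)\le\gamma^n$.

Use the windows of the previous proof with $w_j=2^jt$ and $\Delta_j=(2^j-1)t$, and apply Theorem~\ref{t:window-chernoff} to each. The function $\phi(y)=y(3+\frac{16}{3}\ln(1/y))$ is increasing on $[0,1/20]$, and $\phi(\gamma^n)\le n\gamma^{n-1}\phi(\gamma)$. Therefore
\[
\RDFP_k\le\sum_{n\ge1}\phi(\gamma^n)\le\frac{\phi(\gamma)}{(1-\gamma)^2}\le\tfrac98\,\phi(\gamma),
\]
which is at most the claimed bound.
\end{proof}

Theorem~\ref{t:chernoff} needs no computation beyond the critical-instant Chernoff test of~\cite{CB}. For $\gamma=10^{-9}$, for example, the correction factor is below $129$.

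\subsection{Upper Bound for a Mission}

\begin{theorem}\label{t:mission}
For all integers $H\ge1$ and $1\le w\le D_k$,
\[
\MFP_k(H)\le2K\lceil H/w\rceil\,\psi(\pi(w,D_k)).
\]
\end{theorem}
\begin{proof}
Cover $[0,H)$ by $\lceil H/w\rceil$ windows of width $w$. Consider the first job of $\tau_k$ that misses, released at $r<H$. It has a starting point $s$ in some window $[a,a+w)$.

No job of $\tau_k$ is released in $[s,r)$, since such a job would receive no service and miss its deadline by time $r$. At most one is released in $[a,s)$, since $w\le T_k$. So the missing job is the $b$th job of $\tau_k$ released at or after $a$, with $b\in\{1,2\}$.

For fixed $a$ and $b$, take that job as the analyzed job, with $r=\infty$ if it is never released. Its execution time is $\C_{k,u_k(a)+b}$, and (A) holds by Lemma~\ref{l:fresh}. By Lemma~\ref{l:last}, a miss with a starting point in the window implies $\Gset_\sigma(w,D_k)$. Apply Theorem~\ref{t:window-exact} and sum over $a$ and $b$.
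\end{proof}

\section{Evaluations}\label{s:eval}

We evaluate the bounds analytically, on two families of task sets with harmonic periods, implicit deadlines and rate-monotonic priorities. Fix $n\ge3$ and $0<\varepsilon<1$.
\begin{itemize}
\item Task $\tau_1$ has $T_1=n+1$. Each of its jobs is \emph{long} (execution time $2$) with probability $\varepsilon$, and \emph{short} (execution time $1$) otherwise.
\item The \emph{middle tasks} have period $nT_1$ and constant execution times that sum to $n(n-1)$. The set $\mathcal T_{\rm one}$ has one middle task. The set $\mathcal T_{\rm many}$ has $n-1$, each with execution time $n$.
\item The analyzed task has period $nT_1$ and execution time $1$.
\end{itemize}

\begin{lemma}\label{l:family}
In both task sets, no interfering job is ever aborted, we may take $\Lambda=D_k$, and $p=\rho=\gamma=\pi(D_k,D_k)=\varepsilon^n$.
\end{lemma}
\begin{proof}
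The interfering demand in $D_k=nT_1$ time units is at most $2n+n(n-1)=D_k$. The first two claims follow from the classical time-demand test~\cite{LSD} and Lemma~\ref{l:start}(ii).

Let $j=\lceil t/T_1\rceil$. If $j<n$, then $\W(t)\ge1+j+n(n-1)>jT_1\ge t$. If $j=n$, then $\W(t)$ equals $D_k+1$ minus the number of short jobs among the first $n$ jobs of $\tau_1$. So $p=\pi(D_k,D_k)=\varepsilon^n$. Letting $\lambda\to\infty$ gives $\gamma(D_k)\le\varepsilon^n$, and $p\le\rho\le\gamma$ finishes the proof.
\end{proof}

In both strategies below, $\tau_1$ releases a job at the start of every \emph{frame} $[fT_1,(f+1)T_1)$, $f\ge0$. A frame is long or short according to that job. The analyzed job is released at the start of frame $n-1$. It misses if interfering jobs fill the frames $g,\ldots,g+2n-2$ for some $0\le g\le n-1$. Since none of them is aborted, an interfering job runs at instant $v$ whenever $A[s,v+1)>v-s$ for some $s\le v$. The strategies use only overruns and completions that are visible in the schedule.

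\subsection{Reactive Releases with Three Tasks}

\begin{theorem}\label{t:three}
In $\mathcal T_{\rm one}$ we have $\WCDFP_3\le4p$, whereas
\[
n(1-\varepsilon)^{n-1}p\le\RDFP_3\le(n+3)p .
\]
In particular, $\RDFP_3\ge\frac{n}{4e}\WCDFP_3$ when $\varepsilon=1/n$.
\end{theorem}
\begin{proof}
The upper bounds are Lemma~\ref{l:count}, with $N=n+3$.

Let $g$ be the first long frame. Release $\tau_2$ periodically from time $gT_1+1$, when the overrun becomes visible. Suppose that $g\le n-1$ and that the frames $g,\ldots,g+n-1$ are all long. The first instant of every frame is used by $\tau_1$. At any other instant of frame $g+j-1$, the interfering work released from $gT_1$ up to and including that instant is at least
\begin{align*}
&2j+n(n-1)&&\text{if }1\le j\le n,\\
&nT_1+(j-n)+n(n-1)&&\text{if }n<j\le2n-1 .
\end{align*}
Both amounts are at least $jT_1$, so the analyzed job misses. The assumed event has probability $\sum_{g=0}^{n-1}(1-\varepsilon)^g\varepsilon^n$.
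\end{proof}

The example in Section~\ref{s:review} has $n=5$ and $\varepsilon=0.01$. As $\varepsilon\to0$, the strategy collects a full contribution $p$ from all but three of the $N$ starting points counted in~\cite{Liu}. Thus that count is nearly exact here for reactive releases, although a fixed pattern has at most four candidates.

\subsection{Tightness of the Logarithmic Factor}

A single large job is used up by the first attempt. Dividing it among many tasks makes failed attempts cheap, even when long jobs are common.

\begin{theorem}\label{t:many}
In $\mathcal T_{\rm many}$, a weakly reactive strategy makes the analyzed job miss with probability at least
\[
\bigl(1+(n-2)\,\varepsilon(1-\varepsilon)\bigr)\,p .
\]
\end{theorem}
\begin{proof}
Middle jobs are released only at the starts of frames. The $n-1$ middle tasks take turns in a cyclic order that continues across attempts. The first attempt starts in frame $0$. An attempt that starts in frame $g$ proceeds as follows.
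\begin{itemize}
\item It releases one middle job in each of the frames $g,\ldots,g+n-2$, and none in frame $g+n-1$.
\item It is abandoned as soon as one of these $n$ frames, say $f$, turns out short. Frame $f+1$ is then skipped, with no middle job. If $f+2\le n-1$, a new attempt starts in frame $f+2$.
\item It succeeds if all $n$ frames are long. It then releases one middle job in each of the frames $g+n,\ldots,g+2n-2$.
\end{itemize}
No $n$ consecutive frames all contain a middle release. So two releases of the same middle task are at least $n$ frames apart, and the strategy is valid.

In a successful attempt, the first $j\le n-1$ frames bring $j(n+2)\ge jT_1$ units of work. The first $n$ frames bring exactly $nT_1$ units. Each of the next $n-1$ frames brings at least $n+1=T_1$ units. So the analyzed job misses.

At most one attempt succeeds. Whether an attempt starts in frame $g$ depends only on earlier frames, and it then succeeds with probability $\varepsilon^n=p$. So the probability of a success is $p$ times the expected number of attempts.

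Let $0\le f\le n-3$. Suppose that frame $f$ is short, and that either $f=0$ or frame $f-1$ is long. This has probability at least $\varepsilon(1-\varepsilon)$. Then $f$ is not a skipped frame, and no attempt can have succeeded yet. So an attempt is abandoned at $f$, and another starts in frame $f+2$. Together with the first attempt, this gives the claim.
\end{proof}

\begin{corollary}\label{c:tight}
Let $0<q<1$.
\begin{enumerate}
\item Over all task sets with $\gamma=q$, the supremum of $\RDFP_k$ lies between $q(1+\ln(1/q))$ and $q(4+6\ln(1/q))$.
\item Consider task sets with $\pi(D_k,D_k)=q$ that allow $\Lambda\le D_k$, and weakly reactive strategies in which $\tau_k$ follows a fixed pattern. The supremum of the failure probability of a job is exactly $\psi(q)$.
\item Let $M\ge1$ be an integer. Over all task sets with $\pi(D_k,D_k)=q$, the supremum of $\MFP_k(MD_k)$ is within absolute constant factors of $\min\{1,M\psi(q)\}$.
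\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{t:chernoff}, Theorem~\ref{t:exact} with one window of width $D_k$, and Theorem~\ref{t:mission} with $w=D_k$.

For the lower bounds, take $\mathcal T_{\rm many}$ with $\varepsilon=q^{1/n}$. As $n\to\infty$, the bound of Theorem~\ref{t:many} tends to $\psi(q)$. For part 3, repeat the strategy every $4n$ frames. Each round uses only its first $3n-2$ frames, so the inter-arrival times are respected and the rounds succeed independently. The mission contains the analyzed jobs of $\lceil M/4\rceil$ rounds. So the supremum is at least $1-e^{-M\psi(q)/4}$.
\end{proof}

The lower bounds do not depend on the term $-1$ in $\gamma(t)$. Multiplying all time parameters except $\C_k$ by a large integer preserves both strategies, and brings the customary Chernoff bound arbitrarily close to $\varepsilon^n$.

\subsection{Comparison with Existing WCDFP Bounds}

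Consider $\mathcal T_{\rm many}$ with $\varepsilon=q^{1/n}$ under fixed patterns. Theorem~\ref{t:exact} gives $\WCDFP_k\le\psi(q)$ for every $n$. The existing bounds behave as follows.
\begin{itemize}
\item \textbf{Carry-in} counts two jobs of each middle task. Since $2n(n-1)\ge D_k$, it equals $1$.
\item \textbf{Inflation} selects the at most $n$ longest among at least $n(n-1)$ jobs of $\tau_1$. As $n\to\infty$, they are all long with probability tending to $1$, so the bound tends to $1$.
\item \textbf{Bound (\ref{e:liu})} has $\beta_{i,1}\ge p=\rho$ for every $i$, so $m\ge n$. It is at least $1-(1-q)^n$, which tends to $1$.
\end{itemize}
Since $q$ is arbitrary, the improvement is unbounded. The new bound is not always smaller, however. Roughly, it replaces the count $m$ by $1+\ln(1/\rho)$, so it helps when there are many starting points. The minimum of all the bounds is safe.

\section{Related Work}

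Probabilistic schedulability analysis is surveyed in~\cite{Survey}. Response-time distributions were computed for periodic tasks in~\cite{Diaz}, and from the critical instant in~\cite{Maxim}. The closest results to ours are~\cite{CJJ} and~\cite{Liu}, from which we take the starting points and the comparison with the synchronous busy period. Other recent work accelerates the computation of the carry-in bound~\cite{Takahashi}, studies heavy-traffic approximations~\cite{Zagalo}, or derives long-run miss rates for a periodic task~\cite{Dawn}.

Dependence between execution times is treated in~\cite{Bozhko,CTA}. The axiomatic execution-time bounds of~\cite{Bozhko} must hold conditionally on the arrival sequence. In the strategy of Theorem~\ref{t:three}, the arrival sequence reveals a long job, so such a bound would have to treat $\tau_1$ as always long. We keep the original distributions and bound the effect of the feedback.

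The distinction between oblivious and adaptive adversaries comes from online algorithms~\cite{BenDavid}. Martingale bounds for queues go back to Kingman~\cite{Kingman}, and the function $\psi$ in Theorem~\ref{t:weak} is a standard consequence of Doob's inequality. The product with resets in Theorem~\ref{t:window-chernoff} resembles Page's CUSUM statistic~\cite{Page}. The last elementary inequality in Lemma~\ref{l:potential} is the one used in standard proofs of Pinsker's inequality. Lemma~\ref{l:price} is modeled on the decision-tree inequality of O'Donnell et al.~\cite{OSSS}, which prices variables by their influences. Our prices apply only to threshold events of sums, but their total is $O(\psi(q))$ for any number of variables. Lemma~\ref{l:scale} is related in spirit to local Chernoff inequalities for halfspaces~\cite{KK}.

\section{Conclusions}

When releases react to the execution, the starting points of a busy period become repeated attempts, and the WCDFP can underestimate the failure probability by an unbounded factor. For an analyzed task with a fixed pattern, we showed that the critical-instant Chernoff bound $\gamma$ needs a correction factor of order $1+\ln(1/\gamma)$ and no more, whatever the number of tasks and their periods. For small $\gamma$, the best coefficient of the logarithm lies between $1$ and $6$. We have not determined the exact order for a fixed number of tasks, and our lower bounds do not show that the logarithms in (\ref{e:dm}) and (\ref{e:bw}) are needed for fixed patterns.

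\end{document}
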